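# QUADRATIC PROGRAMMING WITH NONSYMMETRIC M-MATRICES: GLOBAL MINIMA IN ALMOST LINEAR TIME FOR MOST LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A quadratic program with a nonsymmetric M-matrix and finite bounds need not be convex. We give a deterministic method that encloses its global minimizer between an increasing and a decreasing sequence. Along each line of linear terms (loads) in a prescribed positive direction, exclude a set of measure at most $\sigma$. For every other load, the method finds the optimal active set in time $(m/\sigma)^{1+o(1)}$ times a polynomial in the length of the entries, where $m$ counts variables and interactions. One Stieltjes system then gives the exact solution. With the same kind of exclusion, any twice continuously differentiable submodular function on a cube is minimized to accuracy $\varepsilon$ with $(n/\sigma)^{O(1)}\log(2/\varepsilon)$ evaluations. A further result excludes nothing: an integer-valued sum of $m$ submodular terms, each in at most two variables taking $k$ values, is minimized exactly in time $(mk)^{1+o(1)}$ times a polynomial in the length of its values. The classical network for this problem has order $mk^2$ arcs.

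## 1. Introduction

We seek a global solution of

$$\min_x\ \tfrac12 x^tAx-x^tb \qquad\text{subject to}\quad c\le x\le d, \tag{1.1}$$

where $A$ is a large sparse $n\times n$ matrix with $a_{ij}\le 0$ for $i\ne j$, and $c<d$ are finite. We call $b$ the *load*. Such a matrix is an M-matrix if $A^{-1}\ge0$, and a Stieltjes matrix if it is symmetric and positive definite.

Luk and Pagano [16] posed (1.1) for M-matrices. They studied the monotone methods of Chandrasekaran [8] and Pang [18], added cheap updates to reduce the number of linear systems, and tested the result on random loads. Their analysis begins by passing to the symmetric part $A_s=(A+A^t)/2$. This preserves the objective, but it need not preserve the M-matrix property. In fact, every symmetric matrix with positive diagonal and nonpositive off-diagonal entries is the symmetric part of a triangular M-matrix. Their results therefore cover the convex case of the problem they posed. Outside that case, Pang's method can stop at a nonglobal minimum (Example 1). The following property does survive.

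**DEFINITION 1.1.** A function $F$ on a product of ordered sets is *submodular* if
$$F(x\vee y)+F(x\wedge y)\le F(x)+F(y),$$
where $\vee$ and $\wedge$ are the componentwise maximum and minimum. For a twice differentiable function this means that the mixed second derivatives are nonpositive.

Fast methods are known for convex problems of this kind ([9], [23]). The nonconvex problem arises, for instance, in the pricing of substitute goods [7]. It is tractable under a sign condition on the load [14], and when the graph of $A$ is a forest [10]. Its natural semidefinite relaxations are not exact ([7], [24]), and its complexity is recorded as open in [7]. The general submodular methods of Bach [5] and of Axelrod, Liu and Sidford [3] apply to every load, but their cost is a power of $1/\varepsilon$ for an error $\varepsilon$ in the objective.

We show that for most loads the nonconvex problem can be solved in almost linear time. The word "most" has the following meaning.

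**DEFINITION 1.2.** A Borel set $X\subseteq\mathbb R^n$ is *$\sigma$-thin in the direction $w$* if, for every $b$, the set $\{\tau\in\mathbb R: b+\tau w\in X\}$ has measure at most $\sigma$.

There are three main results.

1. Let $w>0$ satisfy $w_i\ge a_{ii}(d_i-c_i)$, and let $A,c,d,w$ be integral. Outside a set of loads that is $\sigma$-thin in the direction $w$, problem (1.1) is reduced to one Stieltjes system in time $(m/\sigma)^{1+o(1)}B^{O(1)}$, where $2^B$ bounds the data (Theorem 4.2). Nothing is assumed about the spectrum or the graph of $A$.
2. Outside a $\sigma$-thin set of loads, a continuous submodular function whose curvature in each coordinate is bounded above is minimized with $(n/\sigma)^{O(1)}\log(2/\varepsilon)$ exact evaluations (Theorem 2.3). The error is measured in the minimizer and is certified. For sums of two-variable submodular polynomials of fixed degree, the time is again almost linear (Theorem 4.1).
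3. The discrete problem with two-variable submodular terms is solved, in the worst case, in time almost linear in the number of terms times the number of values per variable (Theorem 3.1).

The first two results imply bounds of smoothed type [21], for which one random scalar suffices (Corollary 4.1). They do not settle the worst-case complexity of (1.1). For general functions given by evaluations, an exceptional set is unavoidable (Example 3).

The method refines a grid, as do the proximity algorithms of Hochbaum and Shanthikumar [12]. Without convexity, a grid minimizer may be far from the true one. We replace proximity by an interlacing theorem, which combines Topkis's comparison argument [22] with rounding.

For the grid problem, Ishikawa [13] and Schlesinger and Flach [19] use order $k^2$ arcs per interaction. Smaller networks are known for special terms such as absolute differences [11], and [2] reduces the storage in general. Our outer iteration, which repeatedly approximates residual terms by cut functions, follows Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [4]. The new part is an approximation with nearly $k$ arcs and only a logarithmic loss. Its construction is in the spirit of shallow cuttings [17].

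We use four known facts.

**LEMMA 1.1** [15]. Let $f$ be submodular on $\{0,1\}^n$ and let $\theta\in[0,1]^n$. Among random $0$–$1$ vectors $z$ with mean $\theta$, the expectation of $f(z)$ is least when $z_i=1$ exactly if $\theta_i>\xi$, for a single $\xi$ uniform on $(0,1)$.

**LEMMA 1.2** [20]. A submodular function on a product of finite chains with $N$ elements in all can be minimized with $N^{O(1)}$ evaluations and arithmetic operations. (The product is a ring family.)

**LEMMA 1.3** [1]. All row minima and column minima of a submodular $k\times k'$ array can be found with $O(k+k')$ evaluations and operations.

**LEMMA 1.4** [6]. In a network with $a$ arcs and integer capacities at most $2^D$, an integral maximum flow and a minimum cut can be found deterministically in time $a^{1+o(1)}D^{O(1)}$.

**NOTATIONS.**

(1) $e=(1,\dots,1)^t$, and $r_+=\max(r,0)$. Vector inequalities are componentwise.

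(2) $G_h=\{0,h,2h,\dots,1\}^n$, where $h=2^{-l}$ and $l\ge0$ is an integer.

(3) For a sum of terms in one or two variables, $\mathcal E$ is the set of interacting pairs, $\deg i$ is the number of pairs containing $i$, and $m=n+|\mathcal E|$.

(4) The numbers $\sigma$ and $\varepsilon$ lie in $(0,1]$.

## 2. Monotone Grid Refinement

In this section we minimize

$$F_t(x)=F(x)-\sum_i t_i\lambda_ix_i \qquad\text{over } [0,1]^n. \tag{2.1}$$

The vector $t\in\mathbb R^n$ is the load, measured in the units $\lambda_i$.

**ASSUMPTION 2.1.** We have $\lambda>0$ and
$$F(x)=F^0(x)+\sum_{i,j}\gamma_{ij}(x_i-x_j)_+,\qquad \gamma_{ij}\ge0.$$
The function $F^0$ is continuous and submodular, and $F^0(x)-\frac12\sum_i\lambda_ix_i^2$ is concave in each variable separately.

Any twice continuously differentiable submodular function qualifies, with $\lambda_i$ a positive upper bound on $\partial^2F/\partial x_i^2$. The terms $\gamma_{ij}$ admit total variation penalties. The function $F_t$ is submodular, so its minimizers form a compact lattice. We write $x(t)$ for the least one. Its components are lower semicontinuous in $t$, and hence Borel.

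**LEMMA 2.1.** Let $u\in[0,1]^n$. Write $u_i=a_i+h\theta_i$, where $a\in G_h$, $a_i\le1-h$ and $0\le\theta_i\le1$. For every load $s$,
$$\min_{G_h}F_s\le F_s(u)+\frac{h^2}{2}\sum_i\lambda_i\theta_i(1-\theta_i).$$

*Proof.* Let $\xi$ be uniform on $(0,1)$, and put $z_i=h\lceil u_i/h-\xi\rceil$. Thus $z_i=a_i+h$ if $\theta_i>\xi$, and $z_i=a_i$ otherwise. The mean of $z$ is $u$. Since $u_i\ge u_j$ implies $z_i\ge z_j$, the mean of $(z_i-z_j)_+$ is $(u_i-u_j)_+$.

It remains to treat $F^0$. Let $z'$ have independent components, distributed like those of $z$. Lemma 1.1, followed by Jensen's inequality in one coordinate at a time, gives
$$\mathbb E F^0(z)\le \mathbb E F^0(z')\le F^0(u)+\tfrac12\sum_i\lambda_i\operatorname{Var}z_i'.$$
The variance is $h^2\theta_i(1-\theta_i)$, and the minimum over $G_h$ is at most $\mathbb EF_s(z)$. □

**THEOREM 2.1** (Interlacing). Let $y$ minimize $F_s$ over $G_h$. Let $x$ minimize $F_t$ either over $[0,1]^n$ or over $G_{h/2}$.

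(1) If $s\ge t+\frac h2e$, then $y\ge x$.

(2) If $s\le t-\frac h2e$, then $y\le x$.

*Proof.* Put $u=x\vee y$ in case (1), and $u=x\wedge y$ in case (2). We must show that $u=y$.

Both $x\vee y$ and $x\wedge y$ belong to the set over which $x$ is optimal. Submodularity therefore gives $F_t(u)\le F_t(y)$. In either case,
$$F_s(u)-F_s(y)\le-\sum_i(s_i-t_i)\lambda_i(u_i-y_i)\le-\frac h2\sum_i\lambda_i|u_i-y_i|. \tag{2.2}$$

Apply Lemma 2.1 to $u$. Since $y_i$ is a grid value,
$$h\theta_i(1-\theta_i)\le h\min(\theta_i,1-\theta_i)\le|u_i-y_i|.$$
Suppose $u_i\ne y_i$. The first inequality is strict if $0<\theta_i<1$, and the second is strict otherwise. Hence $u\ne y$ and (2.2) would give $\min_{G_h}F_s<F_s(y)$, which is impossible. □

The shift $h/2$ does not depend on $n$. Placing a grid minimizer between two loads also recovers Topkis's conclusion:
$$x(t)\le x(t')\quad\text{whenever } t_i<t_i' \text{ for all } i. \tag{2.3}$$

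**ALGORITHM 2.1.** Let $p:=0$ and $q:=e$. Repeat for $l=0,1,2,\dots$, with $h=2^{-l}$:

1. Choose $s^-,s^+\in h\mathbb Z^n$ so that
$$t-5he\le s^-\le t-3he,\qquad t+3he\le s^+\le t+5he.$$
2. Let $Y:=\{y\in G_h: p\le y\le q\}$.
3. Replace $p$ by a minimizer of $F_{s^-}$ over $Y$, and $q$ by a minimizer of $F_{s^+}$ over $Y$. □

Step 1 needs $t$ only to within $h/2$. The load may therefore be any real vector whose digits are read as needed. Let $p^l,q^l$ be the vectors at the end of iteration $l$.

**THEOREM 2.2.** For every load $t$ and every $l$, with $h=2^{-l}$:

(1) The vectors $p^l$ and $q^l$ minimize their objectives over the whole of $G_h$. Moreover, $p^l\le p^{l+1}$ and $q^{l+1}\le q^l$.

(2) If $|\tau|\le2h$, every minimizer $x$ of $F_{t+\tau e}$ over the cube satisfies $p^l\le x\le q^l$.

(3) $x(t-6he)\le p^l$ and $q^l\le x(t+6he)$.

*Proof.*

(1) For $l=0$ we have $Y=G_1$. Assume the first assertion for $l$. Either load $s$ of iteration $l+1$ satisfies $\|s-t\|_\infty\le5h/2$. The loads of iteration $l$ therefore satisfy $s^-\le s-\frac h2e$ and $s^+\ge s+\frac h2e$. By Theorem 2.1, every minimizer of $F_s$ over $G_{h/2}$ lies between $p^l$ and $q^l$. Thus the restriction to $Y$ loses nothing. Monotonicity follows from Step 2.

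(2) Apply Theorem 2.1, using $s^-+\frac h2e\le t+\tau e\le s^+-\frac h2e$.

(3) Apply Theorem 2.1, using $s^-\ge t-6he+\frac h2e$ and $s^+\le t+6he-\frac h2e$. □

The enclosure is valid for every load. Its cost depends on how many grid values remain in $Y$. Fix weights $\omega_i\ge1$, let $S=\sum_i\omega_i$, and define
$$\kappa(t)=\sup_{r>0}\ \frac1{2rS}\sum_i\omega_i\,[x_i(t+re)-x_i(t-re)].$$
Part (3) of Theorem 2.2 gives
$$\sum_i\omega_i(q_i^l-p_i^l)\le12\,S\kappa(t)\,2^{-l}. \tag{2.4}$$
Variable $i$ has two admissible values in iteration $0$, and $1+2^{l+1}(q_i^l-p_i^l)$ in iteration $l+1$. Hence, in every iteration,
$$\sum_i\omega_i\cdot(\text{number of values of variable } i)\le S\,(2+24\kappa(t)). \tag{2.5}$$
This bound does not grow as the grid is refined. The next lemma is the Hardy–Littlewood maximal inequality, applied to the path of minimizers.

**LEMMA 2.2.** For $K>0$, the set $\{t:\kappa(t)>K\}$ is open and is $(2/K)$-thin in the direction $e$.

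*Proof.* If the quotient defining $\kappa(t)$ exceeds $K$ at some radius, then by (2.3) it exceeds $K$ at all nearby loads for a slightly larger radius. So the set is open.

Fix $t$ and put $W(\tau)=\sum_i\omega_ix_i(t+\tau e)$. This function is nondecreasing, with values in $[0,S]$. Each $\tau$ with $\kappa(t+\tau e)>K$ is the center of an interval $(\alpha,\beta)$ such that
$$\beta-\alpha<\frac{W(\beta)-W(\alpha)}{KS}.$$
Cover any compact set of such points by finitely many of these intervals, and discard redundant ones. When the rest are ordered by left endpoint, the odd-numbered intervals are disjoint, and so are the even-numbered ones. The increments of $W$ over either family sum to at most $S$. The compact set thus has measure at most $2/K$, and inner regularity completes the proof. □

**THEOREM 2.3.** Let Assumption 2.1 hold. There is a set, $\sigma$-thin in the direction $e$ and independent of $\varepsilon$, outside which every load $t$ has the following property. Problem (2.1) has a unique solution, and Algorithm 2.1 encloses it with $\|q-p\|_\infty\le\varepsilon$ after
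$$(n/\sigma)^{O(1)}\log(2/\varepsilon)$$
exact evaluations of $F$ and arithmetic operations.

*Proof.* Take $\omega=e$ and exclude the loads with $\kappa>2/\sigma$. By (2.4), the width tends to zero, and it is at most $\varepsilon$ once $2^l\ge24n/(\sigma\varepsilon)$. By (2.5) and Lemma 1.2, each iteration costs $(n/\sigma)^{O(1)}$. □

The algorithm does not need to know $\sigma$ or $\kappa$.

## 3. The Grid Problem

We now carry out Step 3 of Algorithm 2.1 quickly when each term has at most two variables. Consider

$$\min\ E(x)=\sum_iu_i(x_i)+\sum_{\{i,j\}\in\mathcal E}V_{ij}(x_i,x_j),\qquad x_i\in\{0,1,\dots,k_i\}. \tag{3.1}$$

The functions $u_i$ are arbitrary and the $V_{ij}$ are submodular. Their values are integers of modulus at most $C$, where $C\ge2$, and are evaluated on request. Put
$$N=\sum_i(1+\deg i)(k_i+1).$$

A *quadrant* of a two-dimensional array is a set of the form $\{x\ge a,\ y\le b\}$ or $\{x\le a,\ y\ge b\}$. Its indicator can be represented by one arc of a network.

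**LEMMA 3.1.** Let $R\ge0$ be submodular on $\{0,\dots,k\}\times\{0,\dots,k'\}$, with a zero in every row and every column. Let $\theta>0$. With $O(k+k'+1)$ evaluations and operations, one can find at most $2(k+1)$ quadrants such that the number $\nu(z)$ of them containing a point $z$ satisfies

(1) $\nu(z)\ge1$ if $R(z)\ge\theta$,

(2) $\theta\,\nu(z)\le2R(z)$ for every $z$.

*Proof.* Submodularity says that
$$R(a,b)+R(a',b')\le R(a,b')+R(a',b)\qquad(a\le a',\ b\le b'). \tag{3.2}$$

*The zeros.* Since $R\ge0$, its zeros are closed under $\vee$ and $\wedge$. Let $y^-(x)$ and $y^+(x)$ be the first and last zero in row $x$. Both are then nondecreasing in $x$.

If $y^-(x)\le y\le y^+(x)$, then $R(x,y)=0$. To see this, take a zero $(x',y)$ in column $y$. Form its meet with $(x,y^+(x))$ if $x'\ge x$, and its join with $(x,y^-(x))$ otherwise.

Thus $R$ vanishes outside the disjoint sets $T=\{y<y^-(x)\}$ and $T'=\{y>y^+(x)\}$. We construct at most $k+1$ quadrants inside $T$ that satisfy (1) and (2) on $T$. Reversing both orders treats $T'$ in the same way. Let $\hat R$ equal $R$ on $T$ and zero elsewhere.

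*Monotonicity.* We claim that $\hat R$ is nondecreasing in $x$ and nonincreasing in $y$. Increasing $x$ or decreasing $y$ does not leave $T$, so it suffices to start from $(x,y)\in T$.

For $x'>x$, apply (3.2) to rows $x,x'$ and columns $y,y^-(x)$. This gives $R(x,y)\le R(x',y)$.

For $y'<y$, take a zero $(x_0,y)$. Since $y^-(x_0)\le y<y^-(x)$, we have $x_0<x$. Apply (3.2) to rows $x_0,x$ and columns $y',y$. This gives $R(x,y)\le R(x,y')$.

*A rectangle inequality.* If $a\le a'$, $b\le b'$ and $(a,b),(a',b')\in T$, then
$$\hat R(a',b)\ge\hat R(a,b)+\hat R(a',b')-\hat R(a,b'). \tag{3.3}$$
When $(a,b')\in T$, this is (3.2). Otherwise $b<y_0\le b'$, where $y_0=y^-(a)$. Then (3.2) and monotonicity give
$$R(a',b)\ge R(a,b)+R(a',y_0)\ge R(a,b)+R(a',b').$$

*The quadrants.* If $\hat R<\theta$ everywhere, none are needed. Otherwise the rows in which $\hat R$ reaches $\theta$ form an interval $a_1,\dots,k$. For these rows let
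$$\beta(x)=\max\{y:\hat R(x,y)\ge\theta\},$$
which is nondecreasing.

Given $a_r\le k$, let $f_r$ be the last row $x\ge a_r$ with $\hat R(a_r,\beta(x))\ge\theta/2$. The row $a_r$ itself qualifies. Put $a_{r+1}=f_r+1$ and
$$O_r=\{x\ge a_r,\ y\le\beta(f_r)\}.$$
By monotonicity $\hat R\ge\theta/2$ on $O_r$, so $O_r\subseteq T$. By the choice of $f_r$,
$$\hat R(a_r,\beta(a_{r+1}))<\theta/2\qquad\text{whenever } a_{r+1}\le k. \tag{3.4}$$
The functions $y^-$ and $\beta$, and the rows $f_r$, are found by scans that never move backward. This gives the stated cost.

*Part (1).* If $\hat R(x,y)\ge\theta$, choose $r$ with $a_r\le x\le f_r$. Then $y\le\beta(x)\le\beta(f_r)$, so $(x,y)\in O_r$.

*Part (2).* Both $a_r$ and $\beta(f_r)$ are nondecreasing in $r$. The quadrants containing $z=(x,y)$ are therefore consecutive, say $O_g,\dots,O_r$. If there is at most one, we are done.

Otherwise put $b=\beta(a_{g+1})$ and $J_j=\hat R(a_j,b)$ for $g+1\le j\le r$. Then $J_{g+1}\ge\theta$. For $j<r$, (3.3) and (3.4) give
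$$J_{j+1}\ge J_j+\hat R(a_{j+1},\beta(a_{j+1}))-\hat R(a_j,\beta(a_{j+1}))\ge J_j+\theta/2.$$
Hence $J_r\ge(r-g+1)\theta/2$. Finally, $x\ge a_r$ and $y\le\beta(f_g)\le b$, so $R(z)\ge J_r$. □

**LEMMA 3.2.** Let $R$ be as in Lemma 3.1, with $R<2^D$ for a positive integer $D$. With $O(D(k+k'+1))$ evaluations and operations, one can find a sum $H$ of at most $2D(k+1)$ quadrant indicators, with positive integer weights less than $2^D$, such that
$$H\le R\le4DH+2D.$$

*Proof.* For $j=0,\dots,D-1$, apply Lemma 3.1 with $\theta_j=2D\cdot2^j$, and let $\nu_j$ be the resulting count. Put $H=\sum_j2^j\nu_j$. Part (2) gives $2^j\nu_j\le R/D$, so $H\le R$.

If $R(z)<2D$, the upper bound is clear. Otherwise $\theta_j\le R(z)<2\theta_j$ for some $j\le D-1$. Part (1) then gives $H(z)\ge2^j>R(z)/(4D)$. □

Repeated use of this approximation yields an exact minimum. Let $D$ be the least positive integer for which
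$$2^D>2MCm,\qquad\text{where } M=6Dm+1.$$
Thus $D=O(\log(mC))$. We maintain an identity
$$M\,E(x)=L+\sum_ir_i(x_i)+\sum_{\{i,j\}\in\mathcal E}R_{ij}(x_i,x_j). \tag{3.5}$$
Here $L\ge-MCm$ is an integer, and all $r_i$ and $R_{ij}$ take nonnegative integer values. Each $R_{ij}$ equals $MV_{ij}$ plus a tabulated function of $x_i$ and a tabulated function of $x_j$, so it is submodular. Since $ME-L<2^D$, each $r_i$ and $R_{ij}$ is less than $2^D$.

**ALGORITHM 3.1.** Let $L:=-MCm$, $r_i:=M(u_i+C)$ and $R_{ij}:=M(V_{ij}+C)$. Repeat:

1. For each pair, subtract the row minima from $R_{ij}$ and add them to $r_i$. Then subtract the column minima and add them to $r_j$.
2. Construct $H_{ij}$ from $R_{ij}$ by Lemma 3.2.
3. Form a network with nodes $(i,a)$, $0\le a\le k_i+1$. Identify all nodes $(i,0)$ with the source and all nodes $(i,k_i+1)$ with the sink.

   (a) For $0\le a\le k_i$, the term $r_i$ owns an arc $(i,a)\to(i,a+1)$ of capacity $r_i(a)$, and a reverse arc of capacity $2^D$.

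   (b) The term $R_{ij}$ owns one arc for each quadrant of $H_{ij}$, with capacity equal to its weight. The arc is $(i,a)\to(j,b+1)$ for $\{x_i\ge a,\ x_j\le b\}$, and $(j,b)\to(i,a+1)$ for $\{x_i\le a,\ x_j\ge b\}$.
4. Compute an integral maximum flow $\psi$, its value $\varphi$, and a minimum cut. Let $\hat x_i$ be the largest $a$ for which $(i,a)$ is on the source side. If $\varphi\le m$, return $\hat x$.
5. For a node $v=(i,a)$, let $\chi_v(x)$ be $1$ if $x_i\ge a$ and $0$ otherwise. For each arc $v\to v'$ with flow $\psi_{vv'}$, subtract $\psi_{vv'}(\chi_v-\chi_{v'})$ from the term that owns it. Let $L:=L+\varphi$. □

**THEOREM 3.1.** Algorithm 3.1 returns an exact solution of (3.1). It uses $O(D^2)$ maximum flows in networks with $O(ND)$ arcs, and $O(ND^3)$ evaluations of terms. Apart from these evaluations, its time is
$$N^{1+o(1)}(\log C)^{O(1)}.$$

*Proof.* Step 1 preserves (3.5), and leaves a zero in each row and column of each $R_{ij}$. Hence Step 2 is possible.

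The cut with source side $\{v:\chi_v(x)=1\}$ has capacity
$$H(x)=\sum_ir_i(x_i)+\sum H_{ij}(x_i,x_j)\le ME(x)-L<2^D.$$
Any cut not of this form contains a reverse arc of capacity $2^D$. Therefore $\varphi=H(\hat x)=\min H$. With $\Gamma=M\min E-L$, Lemma 3.2 gives
$$\varphi\le\Gamma\le ME(\hat x)-L\le4D\varphi+2Dm. \tag{3.6}$$

If $\varphi\le m$, then $M(E(\hat x)-\min E)\le6Dm<M$. Since $E$ is integral, $\hat x$ is optimal.

Suppose instead that Step 5 is reached. Conservation of flow gives
$$\sum_{v\to v'}\psi_{vv'}(\chi_v(x)-\chi_{v'}(x))=\varphi\qquad\text{for every } x,$$
so the identity (3.5) is preserved. At any $x$, the amount subtracted for an arc is at most its capacity times $\chi_v(1-\chi_{v'})$. Summed over the arcs owned by one term, this bound equals $r_i$, or equals $H_{ij}\le R_{ij}$. The terms thus remain nonnegative. Each $\chi_v$ depends on one variable, so only the tables change.

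In this case $\varphi>m$, and (3.6) gives $\varphi\ge\Gamma/(6D)$. Step 5 therefore multiplies $\Gamma$ by at most $1-1/(6D)$. Initially $\Gamma<2^D$, and Step 5 is reached only while $\Gamma\ge1$. Hence there are $O(D^2)$ iterations.

By Lemmas 1.3 and 3.2, an iteration needs $O(ND)$ evaluations and arcs. The tables are updated by partial sums in $O(ND)$ operations. Their entries have $O(D)$ bits if one table of each pair is normalized to vanish at $0$. Lemma 1.4 gives the time. □

The number of evaluations is optimal up to the factor $D^3$ when all $k_i\ge1$. Indeed, suppose every evaluation returns zero and some row of $V_{ij}$ has not been examined. That row could be constant $+1$ or $-1$ without violating submodularity, and one of these choices invalidates the answer. The same holds for columns and for values of $u_i$. A deterministic method therefore needs $\Omega(N)$ evaluations.

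Theorem 3.1 applies directly to (1.1) with integer data and integer variables. If each variable has at most $k$ values, the time is $(mk)^{1+o(1)}$ times a polynomial in the length of the entries, for every load.

## 4. Lower and Upper Bounds Problem

We now use Algorithm 3.1 in Step 3 of Algorithm 2.1. Throughout this section $\omega_i=1+\deg i$, so that $S\le2m$, and $B\ge2$.

**THEOREM 4.1.** Let Assumption 2.1 hold, with $F^0$ a sum of polynomials in one variable and polynomials in two variables, all of degree at most a fixed $\Delta\ge2$. Assume that each two-variable term is submodular on the unit square. Assume also that the coefficients, $\gamma_{ij}$ and $\lambda_i$ are integers, and that they and the components of $t$ have modulus at most $2^B$.

For every load outside a set that is $\sigma$-thin in the direction $e$, Algorithm 2.1 encloses the solution of (2.1) with $\|q-p\|_\infty\le\varepsilon$ in time
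$$(m/\sigma)^{1+o(1)}\,(B+\log(1/\varepsilon))^{O(1)}.$$

*Proof.* Exclude the loads with $\kappa>2/\sigma$. By (2.4), $O(\log(2m/(\sigma\varepsilon)))$ iterations suffice.

In iteration $l$, multiply each objective by $2^{l\Delta}$. Since the loads $s^\pm$ are multiples of $2^{-l}$, this gives a problem (3.1) with $\log C=O(B+l)$. Each term can be evaluated in time $(B+l)^{O(1)}$. By (2.5), $N=O(m/\sigma)$. Apply Theorem 3.1. □

For a quadratic objective the refinement can be stopped and the solution obtained exactly. Choose $w>0$ with
$$w_i\ge a_{ii}(d_i-c_i)\qquad\text{for all } i. \tag{4.1}$$
In particular, $w$ may be a multiple of $e$. Let $\Omega=\operatorname{diag}(d-c)$, and replace the variable of (1.1) by $c+\Omega x$. Up to a constant, we obtain (2.1) with
$$F(x)=\tfrac12x^tQx,\qquad Q=\Omega A_s\Omega,\qquad \lambda_i=w_i(d_i-c_i),\qquad t_i=\frac{(b-A_sc)_i}{w_i}.$$
Assumption 2.1 holds because $\lambda_i\ge Q_{ii}$. Replacing $b$ by $b+\tau w$ replaces $t$ by $t+\tau e$.

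The *partition* of a point of the cube is the triple $(Z,P,U)$ of index sets on which it is $0$, strictly between $0$ and $1$, and $1$, respectively.

**ALGORITHM 4.1.**

1. Run Algorithm 2.1 until $p^l$ and $q^l$ have the same partition $(Z,P,U)$.
2. Let $x_Z:=0$ and $x_U:=e_U$, and solve
$$Q_{PP}\,x_P=(\lambda_it_i)_{i\in P}-Q_{PU}e_U. \tag{4.2}$$
3. Return $c+\Omega x$. □

**THEOREM 4.2.** Let $A$ have nonpositive off-diagonal entries, and let $w>0$ satisfy (4.1). Let $A,c,d,w$ be integral, and let their entries and those of $b$ have modulus at most $2^B$.

(1) Whenever Step 1 terminates, $Q_{PP}$ is a Stieltjes matrix (or $P$ is empty), and Algorithm 4.1 returns the unique global solution of (1.1).

(2) For every $b$ outside a set that is $\sigma$-thin in the direction $w$, Step 1 terminates with $l\le\lceil\log_2(48n/\sigma)\rceil$, in time
$$(m/\sigma)^{1+o(1)}B^{O(1)}.$$

*Proof.*

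(1) Let $h=2^{-l}$ and $|\tau|\le2h$. By Part (2) of Theorem 2.2, every minimizer of $F_{t+\tau e}$ has the partition $(Z,P,U)$. If $P$ is empty, we are done.

Otherwise the second-order necessary condition shows that $Q_{PP}$ is positive semidefinite. The first-order condition is (4.2), with $\tau\lambda_P$ added to its right side. This system is solvable for two different values of $\tau$. Hence $\lambda_P$ lies in the range of $Q_{PP}$.

Suppose $Q_{PP}v=0$ with $v\ne0$, and let $|v|$ be the vector of absolute values. The signs of the off-diagonal entries give
$$0\le|v|^tQ_{PP}|v|\le v^tQ_{PP}v=0.$$
Thus $|v|$ is a null vector of $Q_{PP}$, and so is orthogonal to $\lambda_P$. This is impossible, since $\lambda_P>0$. Therefore $Q_{PP}$ is positive definite, and (4.2) determines the minimizer for $\tau=0$.

(2) Put $\eta=\sigma/(8n)$. Exclude $t$ if $\kappa(t)>4/\sigma$, or if $x(t-\eta e)$ and $x(t+\eta e)$ have different partitions.

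The first set is $(\sigma/2)$-thin by Lemma 2.2. Along a line in the direction $e$, each component of the minimizer is nondecreasing, so the partition changes at no more than $2n$ points. The second set lies within $\eta$ of these points. Its measure on the line is thus at most $4n\eta=\sigma/2$.

For any other load, once $6h\le\eta$, Theorem 2.2 and (2.3) give
$$x(t-\eta e)\le p^l\le q^l\le x(t+\eta e).$$
The outer vectors have the same partition, and hence so do the inner ones. This proves the bound on $l$.

The polynomial $2F$ has integer coefficients. As in Theorem 4.1, each grid problem has $N=O(m/\sigma)$ and $\log C=O(B+\log(n/\sigma))$. Theorem 3.1 gives the time. □

The cost of solving (4.2) exactly is additional to the bound in Part (2). If accuracy $\varepsilon$ suffices, Theorem 4.1 applies and no linear system is needed.

**COROLLARY 4.1.** In Theorem 4.2, let $b^0$ be arbitrary and let $0<\rho,\delta\le1$. Let $2^B$ bound the realized data.

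(1) If $b=b^0+\tau w$, with $\tau$ uniform on $[0,\rho]$, then with probability at least $1-\delta$ Step 1 takes time $(m/(\rho\delta))^{1+o(1)}B^{O(1)}$.

(2) If $b_i=b_i^0+\rho w_ig_i$, with independent standard normal $g_i$, the same holds with $m\sqrt n$ in place of $m$.

*Proof.*

(1) Take $\sigma=\rho\delta$.

(2) The average $\bar g$ of the $g_i$ is independent of $g-\bar ge$. Conditionally on the latter, $b$ moves along a line in the direction $w$, with parameter $\tau=\rho\bar g$. The density of $\tau$ is at most $\sqrt n/\rho$. Take $\sigma=\rho\delta/\sqrt n$. □

## 5. Examples

The following examples are analytical. We report no machine timings, and the bound in Lemma 1.4 is asymptotic.

**EXAMPLE 1.** Let $c=0$, $d=e$, $b=-\frac34e$, and
$$A=\begin{pmatrix}1&-4\\0&1\end{pmatrix}.$$
This is an M-matrix, and $A_s$ has eigenvalues $3$ and $-1$. The gradient at the upper bound is $-\frac14e$. Pang's method, applied to $A_s$, therefore stops at its starting point $e$, with value $\frac12$. But the objective equals
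$$\tfrac12(x_1-x_2)^2-x_1x_2+\tfrac34(x_1+x_2),$$
whose global minimum on the square is $0$, attained at the origin.

**EXAMPLE 2.** Let $A_s$ be the five-point Laplacian of a square grid, with its diagonal lowered from $4$ to $3$. It is indefinite on all large grids, and it is the symmetric part of an integral triangular M-matrix. Take $c=0$, $d=e$ and $b=\mu e+r$, where $r$ is any random vector with uniformly bounded components. Loads of this form were used in the convex tests of [16].

Take $w=3e$. By Fubini's theorem, the probability that $b$ is exceptional has integral at most $3\sigma$ with respect to $\mu$. Choose $\sigma=(\log n)^{-2}$. For every $\mu$ in a fixed bounded interval, apart from a set of measure at most $3/\log n$, the globally optimal partition is found in time $n^{1+o(1)}$ with probability at least $1-1/\log n$.

**EXAMPLE 3.** This example shows the limits of Theorem 2.3. Let $n=1$, $\lambda=1$ and $F(x)=\alpha x^2/2$, with $0<\alpha\le\frac12$. For $0\le t\le\alpha/2$, the minimizer is $x^*=t/\alpha$. Consider any deterministic method that uses only evaluations and whose enclosures are valid for every function satisfying Assumption 2.1 with $\lambda=1$. Suppose it returns an enclosure of width at most $\varepsilon$.

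Let $r$ be a power of $2$ with $\varepsilon<r\le\frac14$. On $(x^*+r,\,x^*+2r)$, the objective exceeds its minimum by at most $2\alpha r^2$. Suppose a subinterval $(a,a+g)$ of length $g=9r\sqrt\alpha$ contains no evaluation point. On that subinterval, subtract from $F$ the function
$$\frac{g^2}{8\pi^2}\Bigl(1-\cos\frac{2\pi(x-a)}{g}\Bigr).$$
The modified function still satisfies Assumption 2.1 and gives the same evaluations. The depth of the modification is $g^2/(4\pi^2)>2\alpha r^2$, so the new minimizers lie in $(a,a+g)$. The enclosure cannot be valid for both functions.

Hence at least $\lfloor1/(9\sqrt\alpha)\rfloor$ evaluations are needed for each $r$. With $\alpha=3\sigma$, these loads do not fit in a $\sigma$-thin set. For small $\sigma$ and $\varepsilon$, order $\sigma^{-1/2}\log(1/\varepsilon)$ evaluations are therefore necessary. Neither the exceptional set nor a power of $1/\sigma$ can be removed from Theorem 2.3.

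## 6. Conclusion

For a nonsymmetric M-matrix, problem (1.1) can lose its convexity, but its global solutions remain ordered by the load. Theorem 2.1 shows that grid solutions fit into the same order. This gives a monotone enclosure for every load, and for most loads the grid problems stay of linear size at every level. Theorem 3.1 solves each of them in almost linear time. Outside a thin set of loads, the nonconvex program is thus reduced in almost linear time to a single Stieltjes system. We do not know whether a comparable bound holds for every load in the quadratic case.
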